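# Tail averages of $L^p$-quantiles and coherent risk assessment

Claude

*Autonomous unpublished manuscript*

The quantile-based Expected Shortfall is coherent although quantiles are not. Its expectile-based version is coherent because expectiles are. We ask what happens between these two cases. For bounded losses, we prove that the average of the $L^p$-quantiles above a level $\tau\geqslant 1/2$ is coherent if and only if $1\leqslant p\leqslant 2$. The proof uses the fact that, for $1<p<2$, the $L^p$-quantiles of a loss are ordinary quantiles of a random mean that depends linearly on the loss. We then study general mixtures of $L^p$-quantiles. For $1<p\leqslant 3/2$, a mixture is coherent exactly when its weight function, divided by an explicit density, is nondecreasing. For $3/2<p<2$, this condition is sufficient but no longer necessary. In the limit of extreme levels and rare nonnegative losses, we determine the subadditive mixtures for every $p>1$: their weights are the scale mixtures of one Beta distribution.

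Keywords: Coherent risk measures, Expected shortfall, Expectile, Extremes, $L^p$-quantile, Spectral risk measures, Stable random means.

## 1. Introduction

Minimizing an asymmetric power loss produces a continuum of risk measures. Given $p\geqslant 1$ and $\tau\in(0,1)$, Chen [8] defined the $L^p$-quantile of a random variable $Y$ as

$$q^{(p)}_\tau(Y)\in\arg\min_{x\in\mathbb R}\mathbb E\{\eta_\tau(Y-x)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbf 1\{y\leqslant 0\}|\,|y|^p .$$

The case $p=1$ gives the quantile $q_\tau$ (Koenker and Bassett [17]), and $p=2$ gives the expectile $\xi_\tau$ (Newey and Powell [19]). All of these are M-quantiles in the sense of Breckling and Chambers [6]. Intermediate powers balance robustness against sensitivity to the size of losses, and their extreme value theory was developed by Daouia *et al.* [10]. Their drawback is a lack of subadditivity. Bellini *et al.* [5] showed that expectiles of level $\tau\geqslant1/2$ are the only M-quantiles that are coherent in the sense of Artzner *et al.* [3].

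For quantiles, the usual remedy is to average over the tail. This gives the Expected Shortfall (ES), which is coherent (Acerbi and Tasche [2]). Daouia *et al.* [11] applied the same operation to expectiles and showed that the resulting measure, $\mathrm{XES}_\tau$, is coherent for $\tau\geqslant 1/2$. Its dual representation was obtained by Drapeau and Tadese [12]. The two measures are the cases $p=1$ and $p=2$ of

$$\mathrm{ES}^{(p)}_\tau(Y):=\frac1{1-\tau}\int_\tau^1 q_t^{(p)}(Y)\,dt. \tag{1}$$

As noted in [11], they are coherent for different reasons. The argument for $p=1$ uses the fact that ES is a maximum of conditional expectations over events of given probability. The argument for $p=2$ integrates an inequality that holds level by level. Neither applies when $1<p<2$. The tail $L^p$-medians of Gardes *et al.* [14] give another interpolation, but they concern the conditional distribution beyond an ordinary quantile. To our knowledge, the coherence of (1) has not been studied for any $p\notin\{1,2\}$.

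In Section 2, we show in Theorem 1 that, for $\tau\geqslant 1/2$, the measure (1) is coherent exactly when $1\leqslant p\leqslant 2$. The tool is a formula of Breiman [7] for randomly weighted averages, which we read as an identity between $L^p$-quantiles and ordinary quantiles. Corollary 1 gives the counterpart for tail averages of the characterization in [5]. Proposition 2 shows that the new measures are Lipschitz continuous on $L^1$, unlike $\mathrm{XES}_\tau$.

The last section of [11] suggests substituting expectiles for quantiles in other spectral risk measures, and in extremiles. Section 3 examines when such substitutions preserve coherence. Theorem 2 extends Acerbi's [1] characterization to $1<p\leqslant3/2$, shows that this extension breaks down for $3/2<p<2$, and settles the case $p\geqslant2$. Section 4 turns to extreme levels and rare losses, where Theorem 3 gives a complete classification for every $p>1$. Section 5 states what remains open. Proofs are in the Appendix.

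## 2. Expected Shortfall based on $L^p$-quantiles

### 2.1. Setting and preliminary results

Losses are random variables on an atomless probability space. A risk measure is *coherent* if it is monotone, translation equivariant, positively homogeneous and subadditive on bounded losses. The $L^p$-quantiles and their averages have the first three properties, so only subadditivity is in question.

Let $p>1$ and write $r=p-1$ throughout. If $\mathbb E|Y|^r<\infty$, put

$$A(x)=\mathbb E(Y-x)_+^r,\qquad B(x)=\mathbb E(x-Y)_+^r .$$

Then $q_t^{(p)}(Y)$ is the unique zero of the continuous, strictly decreasing function $tA-(1-t)B$. Hence, for nonconstant $Y$,

$$q_t^{(p)}(Y)\leqslant x\iff t\leqslant G(x):=\frac{B(x)}{A(x)+B(x)}. \tag{2}$$

This is the observation of Jones [15] that M-quantiles are the quantiles of a transformed distribution. It does not help with sums of losses, because $G$ depends nonlinearly on $Y$. For $1<p<2$, a change of level removes this difficulty.

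Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, and let $Y_1,Y_2,\ldots$ be independent copies of $Y$, independent of this process. Define the *stable random mean*

$$M(Y)=\sum_{j\geqslant1}W_jY_j,\qquad W_j=\frac{\Gamma_j^{-1/r}}{\sum_{k\geqslant1}\Gamma_k^{-1/r}} .$$

For two losses $X$ and $Y$, we use copies of the pair $(X,Y)$, so that

$$M(X+Y)=M(X)+M(Y),\qquad \mathbb E|M(Y)|\leqslant\mathbb E|Y|,\qquad \mathbb EM(Y)=\mathbb EY. \tag{3}$$

Define an increasing bijection $\theta$ of $[0,1]$ by

$$\theta(t)=\frac1{\pi r}\arg\left(1-t+te^{i\pi r}\right)=\frac12+\frac1{\pi r}\arctan\left((2t-1)\tan\frac{\pi r}2\right).$$

Its derivative is the probability density

$$\ell_p(t)=\frac{\sin\pi r}{\pi r}\cdot\frac1{1-4t(1-t)\sin^2(\pi r/2)} .$$

This density increases strictly on $[0,1/2]$ and decreases strictly on $[1/2,1]$.

**Proposition 1.** *If $1<p<2$ and $\mathbb E|Y|<\infty$, then $q_t^{(p)}(Y)=q_{\theta(t)}(M(Y))$ for all $t\in(0,1)$. In particular, $\int_0^1q_t^{(p)}(Y)\,\ell_p(t)\,dt=\mathbb EY$.*

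The distribution of $M(Y)$ is classical. It goes back to Lamperti [18] for two-point laws and to Breiman [7] in general; see also Barlow *et al.* [4], formula (32) of Kevei and Mason [16], and the survey of Pitman [20]. Proposition 1 restates that result in terms of $L^p$-quantiles, and we include its short proof.

### 2.2. Main results

The change of variable $v=\theta(t)$ turns (1) into

$$\mathrm{ES}_\tau^{(p)}(Y)=\frac{\pi r}{2(1-\tau)\tan(\pi r/2)}\int_{\theta(\tau)}^1\frac{q_v(M(Y))}{\cos^2(\pi r(v-1/2))}\,dv,\qquad 1<p<2. \tag{4}$$

The weight attached to $q_v(M(Y))$ is increasing precisely from $v=1/2=\theta(1/2)$ onwards. This leads to our first main result.

**Theorem 1.** *Let $p\geqslant1$ and $\tau\in(0,1)$.*

*(i) If $1\leqslant p\leqslant2$ and $\tau\geqslant1/2$, then $\mathrm{ES}_\tau^{(p)}$ is coherent.*

*(ii) If $p>2$, then $\mathrm{ES}_\tau^{(p)}$ is not coherent.*

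*(iii) If $1<p\leqslant 3/2$ or $p=2$, and if $\tau<1/2$, then $\mathrm{ES}_\tau^{(p)}$ is not coherent.*

The cases $p=1$ and $p=2$ of (i) are the results of [2] and [11]. For $1<p<2$, we obtain a coherent average of risk measures none of which is coherent.

No other M-quantile behaves in this way. Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. Let $m_t(Y)$ be the solution $x$ of

$$t\,\mathbb E\psi((Y-x)_+)=(1-t)\,\mathbb E\psi((x-Y)_+).$$

**Corollary 1.** *The functional $(1-\tau)^{-1}\int_\tau^1m_t(Y)\,dt$ is coherent for every $\tau\in[1/2,1)$ if and only if $\psi(u)=cu^{p-1}$ for some $c>0$ and $1<p\leqslant2$.*

Formula (4) also controls unbounded losses.

**Proposition 2.** *Let $1<p<2$ and $\tau\geqslant1/2$. Then $\mathrm{ES}^{(p)}_\tau$ is finite and subadditive on $L^1$, and*

$$\left|\mathrm{ES}_\tau^{(p)}(X)-\mathrm{ES}_\tau^{(p)}(Y)\right|\leqslant\frac{\pi r}{(1-\tau)\sin\pi r}\,\mathbb E|X-Y| .$$

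*The constant is the best possible.*

Empirical distributions of i.i.d. integrable data converge almost surely in the 1-Wasserstein distance. The empirical counterpart of $\mathrm{ES}_\tau^{(p)}$ is therefore strongly consistent as soon as $\mathbb E|Y|<\infty$.

**Remark 1.** The constant in Proposition 2 diverges as $p\uparrow2$. For $p=2$ and integrable $Y$ unbounded above, $1-G(x)\sim\mathbb E(Y-x)_+/x$ as $x\to\infty$. Thus $\mathrm{XES}_\tau$ is finite only if $\mathbb E[Y_+\log(1+Y_+)]<\infty$.

**Remark 2.** Let $Y$ be integrable with a Pareto-type right tail of index $\gamma\in(0,1)$, and let $1<p\leqslant2$. By [10],

$$\frac{q_\tau^{(p)}}{q_\tau}\to\left(\frac{\mathcal B(p,\gamma^{-1}-p+1)}{\gamma}\right)^{\gamma}\quad\text{as }\tau\to1,$$

where $\mathcal B$ is the Beta function. Integration shows that $\mathrm{ES}^{(p)}_\tau/\mathrm{ES}^{(1)}_\tau$ has the same limit. The asymptotic connection between the two forms of ES in [11] thus extends to the whole coherent family.

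## 3. Coherent mixtures of $L^p$-quantiles

For a probability measure $\mu$ on $(0,1)$, consider

$$\varrho_\mu^{(p)}(Y):=\int_0^1q_t^{(p)}(Y)\,\mu(dt).$$

For $p=1$ and $\mu$ with a density, Acerbi [1] proved that this mixture is coherent if and only if the density is nondecreasing. For $1<p<2$, Proposition 1 suggests measuring the density against $\ell_p$, which is the weight that returns the mean:

$\mathcal S(p)$ The measure $\mu$ has a density $w$ such that $w/\ell_p$ is nondecreasing on $(0,1)$.

**Theorem 2.** *Let $\mu$ be a probability measure on $(0,1)$.*

*(i) If $1<p\leqslant3/2$, then $\varrho^{(p)}_\mu$ is coherent if and only if $\mathcal S(p)$ holds.*

*(ii) If $3/2<p<2$, then $\mathcal S(p)$ is sufficient for coherence but not necessary. For every $c>1$, the density*

$$w_c(t)=\frac{\sin\pi r}{\pi r}\cdot\frac{c}{c^2(1-t)^2+2ct(1-t)\cos\pi r+t^2}$$

*violates $\mathcal S(p)$ and defines a coherent mixture.*

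*(iii) If $p=2$, then $\varrho_\mu^{(p)}$ is coherent if and only if $\mu((0,1/2))=0$.*

*(iv) If $p>2$, then $\varrho_\mu^{(p)}$ is never coherent.*

The role of $p=3/2$ can be seen by splitting an atom of the loss into two atoms at distance $2\eta$. For a smooth weight, nearby levels contribute a term of order $\eta^{2p-1}$ to the change in the mixture, and distant levels a term of order $\eta^2$. The first term dominates when $p<3/2$, and still dominates by a logarithmic factor when $p=3/2$. It forces a local condition on the weight. Beyond $3/2$, the resulting condition is nonlocal. Lemma 1 in the Appendix makes this precise.

As an application, consider the upper extremiles of Daouia *et al.* [9]. These are the mixtures of quantiles with weight $kt^{k-1}$, $k\geqslant1$.

**Corollary 2.** *Let $\mu$ have density $kt^{k-1}$, with $k\geqslant1$. If $1<p<2$ and*

$$k\geqslant\frac1{\cos(\pi(p-1)/2)},$$

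*then $\varrho_\mu^{(p)}$ is coherent. This condition is also necessary when $1<p\leqslant3/2$. For $p\geqslant 2$, the mixture is not coherent for any $k$.*

In particular, replacing quantiles by expectiles in an upper extremile always destroys coherence. For any fixed $1<p<2$, replacing them by $L^p$-quantiles preserves it at all sufficiently high orders $k$.

## 4. Extreme levels and rare losses

Following El Methni and Stupfler [13], we now move the weight into the tail. For a probability measure $\nu$ on $(0,1]$, consider

$$\int_{(0,1]} q^{(p)}_{1-(1-\tau)s}(Y)\,\nu(ds),\qquad\tau\to1. \tag{5}$$

The uniform distribution gives $\mathrm{ES}_\tau^{(p)}$, and the point mass at 1 gives $q_\tau^{(p)}$.

We evaluate (5) on losses whose probability of occurring is of order $1-\tau$. Fix $m\in(0,\infty)^n$ and disjoint events with probabilities $(1-\tau)m_i$. Let $Y$ equal $y_i\geqslant0$ on the $i$th event and $0$ outside these events. For $y\neq0$, define $\lambda_s(y)$ as the unique solution $x>0$ of

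$$N_y(x):=\sum_{i=1}^nm_i\left(\frac{y_i}x-1\right)_+^r=s,$$

and put $\lambda_s(0)=0$. With $t=1-(1-\tau)s$ and $x>0$,

$$\frac{tA(x)-(1-t)B(x)}{1-\tau}\to x^r(N_y(x)-s).$$

Hence $q_t^{(p)}(Y)\to\lambda_s(y)$, and by bounded convergence (5) tends to

$$\Lambda_\nu(y):=\int\lambda_s(y)\,\nu(ds).$$

We call $\nu$ *subadditive for rare losses* if $\Lambda_\nu$ is subadditive on $[0,\infty)^n$ for every $n$ and $m$. Set

$$\delta_p=\begin{cases}1,&1<p\leqslant3/2,\\ (2-p)/(p-1),&3/2<p<2,\\ 0,&p\geqslant2.\end{cases}$$

Let $V$ have the $\mathrm{Beta}(1,\delta_p)$ density $\delta_p(1-s)^{\delta_p-1}$ on $(0,1)$, with the convention $V=1$ when $\delta_p=0$.

**Theorem 3.** *Let $p>1$. A probability measure $\nu$ on $(0,1]$ is subadditive for rare losses if and only if it is the distribution of $UV$, for some random variable $U$ with values in $(0,1]$ and independent of $V$.*

For $p\leqslant3/2$, the condition says that the distribution function of $\nu$ is concave, as in the theory of Wang [21] distortion risk measures. For $3/2<p<2$, the elementary weights $\delta_p(1-s)^{\delta_p-1}$ decrease as one moves further into the tail, and yet they are subadditive for rare losses. They concentrate at $s=1$ as $p\uparrow2$. The theorem therefore describes how the elementary subadditive measure changes from a tail average into a single expectile.

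For $p>2$, every $\nu$ is subadditive for rare losses. This is consistent with Theorem 2(iv), whose counterexample is a rare gain.

## 5. Concluding remarks

The quantile-based and expectile-based forms of ES are the endpoints of a family of coherent risk measures, and this family cannot be continued beyond $p=2$. Its interior members retain the $L^1$-continuity of the quantile-based form.

One range is not fully settled. For $3/2<p<2$, we do not characterize the coherent mixtures on all bounded losses, and we do not determine whether $\mathrm{ES}_\tau^{(p)}$ is coherent for some $\tau<1/2$. The proof of Theorem 2 yields a necessary condition in this range: after mollification, $(a,b)\mapsto\mu((b/(a+b),1))$ must be superharmonic for a pair of independent spectrally positive stable processes of index $1/(p-1)$. Theorem 3 shows that the one-dimensional version of this condition is sufficient for rare losses. Whether it is sufficient in general remains open.

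## Appendix: Proofs

### A.1. Proof of Proposition 1

We may assume that $Y$ is not constant. Put $J_j=\Gamma_j^{-1/r}$ and

$$T_+=\sum_jJ_j(Y_j-x)_+,\qquad T_-=\sum_jJ_j(x-Y_j)_+ .$$

These sums involve disjoint parts of a marked Poisson process, so they are independent. Their Laplace transforms are $\exp(-\Gamma(1-r)A(x)\lambda^r)$ and $\exp(-\Gamma(1-r)B(x)\lambda^r)$. Thus

$$(T_+,T_-)\overset d=(A(x)^{1/r}S,\ B(x)^{1/r}S'), \tag{6}$$

where $S$ and $S'$ are i.i.d. positive $r$-stable variables. By the formula of Zolotarev [22] and Lamperti [18], the variable $O=(S/S')^r$ has density

$$\frac{\sin\pi r}{\pi r}\cdot\frac1{1+2o\cos\pi r+o^2},\qquad o>0 .$$

Equivalently, $O/(1+O)$ has density $\ell_p$. Therefore

$$\mathbb P(M(Y)\leqslant x)=\mathbb P(T_+\leqslant T_-)=\mathbb P(A(x)O\leqslant B(x))=\theta(G(x)).$$

The first assertion follows from (2), and the second from (3). ∎

### A.2. The effect of splitting an atom

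Let $0<r<1$ and let $H=\pm1$ with equal probabilities. For $\eta\geqslant0$, put

$$A_\eta(x)=\mathbb E(\eta H-x)_+^r,\qquad B_\eta(x)=A_\eta(-x),\qquad v_\eta=(A_\eta,B_\eta).$$

For a function $g$ on $(0,\infty)^2$ and a point $z=(a,b)$, set

$$I_\eta g(z)=\int_{\mathbb R}\{g(z+v_\eta(x))-g(z+v_0(x))\}\,dx .$$

Fix a smooth probability density $\kappa$ with compact support in $(0,1)^2$, and let $g_\varepsilon(z)=\int g(z+\varepsilon u)\kappa(u)\,du$. For smooth $h$, with subscripts denoting partial derivatives, define

$$\mathcal Dh=h_{aa}+h_{bb}-2\cos(\pi r)\,h_{ab}\qquad\text{if } r\leqslant1/2,$$

$$\mathcal Dh(a,b)=\int_0^\infty\{h_a(a+j,b)-h_a(a,b)+h_b(a,b+j)-h_b(a,b)\}\frac{dj}{j^{1/r}}\qquad\text{if }r>1/2 .$$

**Lemma 1.** *Let $g:(0,\infty)^2\to[0,1]$ be Borel, nondecreasing in $a$ and nonincreasing in $b$. If $I_\eta g\geqslant0$ almost everywhere for each $\eta>0$, then $\mathcal Dg_\varepsilon\leqslant0$ on $(0,\infty)^2$ for each $\varepsilon>0$.*

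*Proof.* The function $k(x)=g(z+v_0(x))$ is nonincreasing. Both $k(x)$ and $g(z+v_\eta(x))$ lie between $k(x+\eta)$ and $k(x-\eta)$. The integrand of $I_\eta g(z)$ therefore has $L^1$ norm at most $2\eta$. By Fubini's theorem, $h=g_\varepsilon$ satisfies $I_\eta h\geqslant0$ everywhere. Moreover, $h$ is smooth on the closed quadrant, with bounded derivatives of every order.

We have $v_\eta(\eta y)=\eta^rv_1(y)$ and

$$d(y):=|v_1(y)-v_0(y)|\leqslant C(1+|y|)^{r-2},\qquad e(y):=|v_0(y)|+|v_1(y)|\leqslant C(1+|y|)^r .$$

Also $\int(v_1-v_0)\,dy=0$, because

$$\int_{-\infty}^L(B_1-B_0)\,dy=\frac{\mathbb E(L+H)^{1+r}-L^{1+r}}{1+r}\to0\quad\text{as }L\to\infty .$$

Hence $I_\eta h(z)=\eta\int R_\eta(y)\,dy$, where

$$R_\eta=h(z+\eta^rv_1)-h(z+\eta^rv_0)-\eta^r\nabla h(z)\cdot(v_1-v_0).$$

Let $\mathcal Q$ be the Hessian form of $h$ at $z$. Integrating $\nabla h$ along the segment from $z+\eta^rv_0$ to $z+\eta^rv_1$ gives

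$$|R_\eta|\leqslant C\eta^rd\,\min(1,\eta^re), \tag{7}$$

$$\left|R_\eta-\tfrac12\eta^{2r}\{\mathcal Q(v_1)-\mathcal Q(v_0)\}\right|\leqslant C\eta^{3r}d\,e^2. \tag{8}$$

We show in each case that $I_\eta h(z)$, suitably normalized, converges as $\eta\downarrow0$ to a negative multiple of $\mathcal Dh(z)$.

*Case $r<1/2$.* The product $de$ is integrable. By (7), (8) and dominated convergence,

$$\eta^{-1-2r}I_\eta h\to\tfrac12K(h_{aa}+h_{bb})+K'h_{ab},$$

where $K=\int(A_1^2-A_0^2)=\int(B_1^2-B_0^2)$ and $K'=\int A_1B_1>0$.

The function $\{\mathbb E(\zeta-H)^r\}^2-\zeta^{2r}$ is analytic in the upper half-plane, continuous up to the boundary, and $O(|\zeta|^{2r-2})$ at infinity. Its integral over $\mathbb R$ is therefore zero. On $\mathbb R$ it equals $(B_1+e^{i\pi r}A_1)^2-(B_0+e^{i\pi r}A_0)^2$, so

$$K(1+e^{2i\pi r})+2K'e^{i\pi r}=0 .$$

Thus $K=-K'/\cos\pi r$, and the limit is $-K'\mathcal Dh/(2\cos\pi r)$.

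*Case $r=1/2$.* By (7), the regions $|y|\leqslant2$ and $|y|\geqslant1/\eta$ contribute $O(\eta)$ to $\int R_\eta$. The error in (8), integrated over the remaining region, is also $O(\eta)$. For $y>2$, we have $A_0=A_1=0$ and

$$B_1^2-B_0^2=\tfrac12\left(\sqrt{y^2-1}-y\right)=-\frac1{4y}+O(y^{-3}).$$

The region $y<-2$ is symmetric. Consequently

$$I_\eta h=-\tfrac18\eta^2\log(1/\eta)\,(h_{aa}+h_{bb})+O(\eta^2).$$

*Case $r>1/2$.* The region $|x|\leqslant2\eta$ contributes $O(\eta^{1+2r})=o(\eta^2)$ to $I_\eta h=\int R_\eta(x/\eta)\,dx$. For $x>2\eta$, (7) bounds $\eta^{-2}|R_\eta(x/\eta)|$ by the integrable function $Cx^{r-2}\min(1,x^r)$. For fixed $x>0$,

$$\eta^{-2}R_\eta(x/\eta)\to\tfrac12r(r-1)x^{r-2}\{h_b(a,b+x^r)-h_b(a,b)\}.$$

Negative $x$ are treated in the same way. The substitution $j=|x|^r$ yields $\eta^{-2}I_\eta h\to-\frac12(1-r)\mathcal Dh$. ∎

### A.3. Proof of Theorem 2

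**Sufficiency in (i) and (ii).** Under $\mathcal S(p)$, the function $u=(w/\ell_p)\circ\theta^{-1}$ is a nondecreasing probability density. By Proposition 1,

$$\varrho_\mu^{(p)}(Y)=\int_0^1q_v(M(Y))\,u(v)\,dv .$$

The right-hand side is a spectral risk measure evaluated at $M(Y)$. Spectral risk measures are subadditive [1], and $M$ is additive by (3).

**Necessity in (i).** Let $1<p<2$ and suppose that $\varrho=\varrho_\mu^{(p)}$ is coherent. Fix $a,b,\eta>0$. Let $Y_{\eta}$ equal $\eta H$, $L$ and $-L$ on three events with probabilities proportional to $1$, $aL^{-r}$ and $bL^{-r}$, where $H$ is independent of these events. The losses $Y_\eta$ and $Y_{-\eta}$ have the same distribution, and their average is $Y_0$. Hence $\varrho(Y_0)\leqslant\varrho(Y_\eta)$.

For $|x|<L$, the functions $A$ and $B$ of $Y_\eta$ are, up to a common factor,

$$A_\eta(x)+a(1-x/L)^r\quad\text{and}\quad B_\eta(x)+b(1+x/L)^r .$$

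As $L\to\infty$, the quantile $q_t^{(p)}(Y_\eta)$ therefore converges to the unique root $Q_t(\eta)$ of

$$t(a+A_\eta(x))=(1-t)(b+B_\eta(x)).$$

Monotonicity and translation equivariance give $|q_t^{(p)}(Y_\eta)-q_t^{(p)}(Y_0)|\leqslant\eta$. By bounded convergence,

$$\int\{Q_t(\eta)-Q_t(0)\}\,\mu(dt)\geqslant0 .$$

Put $g(a,b)=\mu((b/(a+b),1))$. Then $\mu\{t:Q_t(\eta)>x\}=g((a,b)+v_\eta(x))$. By Fubini's theorem, the last inequality reads $I_\eta g(a,b)\geqslant0$. Lemma 1 gives $\mathcal Dg_\varepsilon\leqslant0$.

Now let $r\leqslant1/2$. Letting $\varepsilon\downarrow 0$ shows that $\mathcal Dg\leqslant0$ in the sense of distributions. In the complex coordinate $\zeta=b+ae^{i\pi r}$, the operator $\mathcal D$ is $\sin^2(\pi r)$ times the Laplacian. The function $g$ depends only on

$$\arg\zeta=\pi r\{1-\theta(b/(a+b))\},$$

so its second distributional derivative in this angle is nonpositive. As it is also monotone, $v\mapsto\mu((\theta^{-1}(v),1))$ is concave on $(0,1)$. The image of $\mu$ under $\theta$ thus has a nondecreasing density. This is $\mathcal S(p)$.

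**The example in (ii).** Choose $\sigma>1/2$ with $c=(\sigma/(1-\sigma))^r$. Let $\Xi(Y)$ be the $\sigma$-expectile of the random distribution that puts mass $W_j$ at $Y_j$. For each realization of $(W_j)$, the $\sigma$-expectile is subadditive on the probability space $(\mathbb N,(W_j))$, by [5]. Hence $Y\mapsto\mathbb E\,\Xi(Y)$ is subadditive.

By (6), for nonconstant $Y$,

$$\mathbb P(\Xi(Y)\leqslant x)=\mathbb P(\sigma T_+\leqslant(1-\sigma)T_-)=\mathbb P(T\leqslant G(x)),\qquad T=\frac{cO}{1+cO}.$$

The variable $T$ has density $w_c$. By (2), $\mathbb E\,\Xi(Y)=\int_0^1q_t^{(p)}(Y)w_c(t)\,dt$, so this mixture is coherent. Finally, the derivative of $\log(w_c/\ell_p)$ at $0$ is $2(1-1/c)\cos\pi r$, which is negative when $r>1/2$.

**Part (iii).** Sufficiency follows from the coherence of $\xi_t$ for $t\geqslant1/2$. Conversely, let $t_0\in(0,1/2)$ belong to the support of $\mu$. Let $X$ take the values $-1,0,1$ with probabilities $t_0/2$, $1/2$, $(1-t_0)/2$. Its function $G$ satisfies $G(0)=t_0$. Choose $\eta\in(0,1)$ with $G(\eta)<1/2$, and put $X_\eta=X+\eta H\mathbf 1\{X=0\}$, with $H$ independent of $X$.

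Passing from $X$ to $X_\eta$ adds $(\eta-|x|)_+/4$ to both $A(x)$ and $B(x)$. This increases $G$ strictly on $(-\eta,\eta)$ and leaves it unchanged elsewhere. So $\xi_t(X_\eta)\leqslant\xi_t(X)$ for all $t$, with strict inequality in a neighborhood of $t_0$. It follows that $\varrho_\mu^{(2)}(X_\eta)<\varrho_\mu^{(2)}(X)$. Since $X$ is the average of the identically distributed losses $X_\eta$ and $X_{-\eta}$, subadditivity fails.

**Part (iv).** Partition the probability space into $n$ events of probability $1/n$, and let $E$ be one of them. Subadditivity would imply

$$-1=\varrho_\mu^{(p)}(-1)\leqslant n\varrho_\mu^{(p)}(-\mathbf 1_E).$$

However,

$$-q_t^{(p)}(-\mathbf 1_E)=\left\{1+\left(\frac{(n-1)t}{1-t}\right)^{1/r}\right\}^{-1}.$$

As $r>1$, we get $-nq_t^{(p)}(-\mathbf 1_E)\to\infty$ for every $t\in(0,1)$. Fatou's lemma gives a contradiction. ∎

### A.4. Proofs of Theorem 1, Corollaries 1 and 2, and Proposition 2

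**Theorem 1.** The case $p=1$ is in [2]. For $1<p<2$, the function $\mathbf 1\{t>\tau\}/\ell_p(t)$ is nondecreasing if $\tau\geqslant1/2$. If $\tau<1/2$, it is strictly decreasing on $(\tau,1/2)$. All assertions follow from Theorem 2, with $\mu$ uniform on $(\tau,1)$. ∎

**Corollary 1.** Sufficiency is Theorem 1(i). Conversely, assume coherence for all $\tau\geqslant 1/2$. The map $t\mapsto m_t(Y)$ is continuous. Differentiating $\int_\tau^1m_t\,dt$ from the right at $\tau=1/2$ shows that $m_{1/2}$ is positively homogeneous.

For $x\in(0,1)$, choose $E$ with $\mathbb P(E)/\mathbb P(E^c)=\psi(x)/\psi(1-x)$, so that $m_{1/2}(\mathbf 1_E)=x$. Homogeneity gives

$$\frac{\psi(\lambda x)}{\psi(\lambda(1-x))}=\frac{\psi(x)}{\psi(1-x)}\qquad\text{for all }\lambda>0 .$$

Thus $\psi(u)/\psi(v)$ depends only on $u/v$. The function $\psi/\psi(1)$ is then multiplicative, continuous and strictly increasing, so it equals $u^{p-1}$ for some $p>1$. Theorem 1(ii) forces $p\leqslant2$. ∎

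**Corollary 2.** Let $1<p<2$ and $s=\sin(\pi r/2)$. The derivative of $t^{k-1}/\ell_p(t)$ has the sign of

$$k-1-4s^2kt+4s^2(k+1)t^2 .$$

The minimum of this quadratic is attained at $t=k/(2k+2)\in(0,1)$ and equals $k-1-s^2k^2/(k+1)$. It is nonnegative if and only if $k^2(1-s^2)\geqslant1$. Now apply Theorem 2. ∎

**Proposition 2.** The weight in (4) is nondecreasing and bounded by $C=\pi r/((1-\tau)\sin\pi r)$. Finiteness and subadditivity on $L^1$ follow from (3). Moreover,

$$\left|\mathrm{ES}^{(p)}_\tau(X)-\mathrm{ES}^{(p)}_\tau(Y)\right|\leqslant C\int_0^1|q_v(M(X))-q_v(M(Y))|\,dv\leqslant C\,\mathbb E|M(X)-M(Y)|\leqslant C\,\mathbb E|X-Y| .$$

For sharpness, take $X=0$ and $Y=\mathbf 1_E$ with $\mathbb P(E)=\varepsilon\to0$. By (2),

$$(1-\tau)\mathrm{ES}^{(p)}_\tau(Y)=\int_0^1\min(1-G(x),1-\tau)\,dx .$$

We have $(1-G(x))/\varepsilon\to((1-x)/x)^r$, and this limit integrates to $\pi r/\sin\pi r$. Fatou's lemma completes the proof. ∎

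### A.5. Proof of Theorem 3

Write $\delta=\delta_p$. Each $\lambda_s$ is monotone and positively homogeneous. If $r\geqslant1$, the set $\{y:\lambda_s(y)\leqslant1\}=\{y:N_y(1)\leqslant s\}$ is convex. So $\lambda_s$ is subadditive, by the usual argument for Luxemburg norms, and every $\nu$ is subadditive for rare losses. This settles $p\geqslant2$. From now on, $r<1$.

**Sufficiency.** Multiplying the level $s$ by a constant amounts to dividing $m$ by that constant. It is therefore enough to treat $U=1$. Write $\Lambda$ for the corresponding functional. If $\lambda_1(y)=1$, then

$$\Lambda(y)=1+\int_1^\infty\{1-(1-N_y(x))^\delta\}\,dx .$$

Fix $z$ with $\lambda_1(z)=1$, and define

$$\omega(x)=\delta(1-N_z(x))^{\delta-1}\quad(x>1),\qquad\Phi(u)=\int_1^\infty\omega(x)\left(\frac ux-1\right)_+^rdx\quad(u\geqslant0).$$

Some $z_i$ exceeds 1, so $1-N_z(x)\geqslant c(x-1)$ near $x=1$ for some $c>0$. In particular, $\omega$ is locally integrable. The function $\Phi$ vanishes on $[0,1]$, and

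$$\Phi'(u)=r\int_1^u\omega(x)\left(\frac ux-1\right)^{r-1}\frac{dx}x,\qquad u>1 .$$

This derivative is continuous. It is $O((u-1)^{\delta+r-1})$ as $u\downarrow1$, and $\delta+r>1$. Thus $\Phi$ is continuously differentiable on $[0,\infty)$.

*Step 1: $\Phi$ is convex.* Let $u>1$ differ from all the $z_i$, so that $\omega$ is smooth near $u$. Write $\omega$ as the constant $\omega(u)$ plus a remainder. For the constant part, the integral defining $\Phi'$ is a multiple of $\int_1^u(t-1)^{r-1}t^{-1}dt$. The remainder is Lipschitz near $u$ and vanishes at $u$, so its contribution can be differentiated under the integral sign. This gives

$$\Phi''(u)=r\,\omega(u)\frac{(u-1)^{r-1}}u-r(1-r)\int_1^u\{\omega(x)-\omega(u)\}\left(\frac ux-1\right)^{r-2}\frac{dx}{x^2}.$$

In terms of $\zeta=(u/x-1)/(u-1)\in(0,1)$,

$$\Phi''(u)=r\frac{(u-1)^{r-1}}u\left[\omega(u)-(1-r)\int_0^1\{\omega(x)-\omega(u)\}\,\zeta^{r-2}d\zeta\right]. \tag{9}$$

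If $r\leqslant1/2$, then $\omega\equiv1$ and (9) is positive.

Let $r>1/2$, so that $\delta=1/r-1\in(0,1)$. Each $z_i/x-1$ has the form $\alpha+\beta\zeta$ with $\beta\geqslant0$. The ratio

$$\frac{(\alpha+\beta\zeta)_+^r-\alpha_+^r}{\zeta^r}=\left(\frac\alpha\zeta+\beta\right)_+^r-\left(\frac\alpha\zeta\right)_+^r$$

is nondecreasing in $\zeta$. This is clear if $\alpha\leqslant0$, and follows from the concavity of $s\mapsto s^r$ if $\alpha>0$. Compare the ratio with its value at $\zeta=1$, that is, at $x=1$, and sum over $i$ with weights $m_i$. We obtain

$$N_z(x)-N_z(u)\leqslant\zeta^r(1-N_z(u)),$$

and hence $\omega(x)\leqslant\omega(u)(1-\zeta^r)^{\delta-1}$. With $s=\zeta^r$,

$$(1-r)\int_0^1\{(1-\zeta^r)^{\delta-1}-1\}\zeta^{r-2}d\zeta=\delta\int_0^1\frac{(1-s)^{\delta-1}-1}{s^{1+\delta}}\,ds=\left[\frac{1-(1-s)^\delta}{s^\delta}\right]_0^1=1 .$$

So (9) is nonnegative. Since $\Phi'$ is continuous and only finitely many points were excluded, $\Phi$ is convex.

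*Step 2: a supporting linear functional.* Let $\lambda_1(y)=1$. The function $s\mapsto1-(1-s)^\delta$ is convex on $[0,1)$. Together with Step 1, this gives

$$\Lambda(y)-\Lambda(z)\geqslant\int_1^\infty\omega\,(N_y-N_z)\,dx=\sum_im_i\{\Phi(y_i)-\Phi(z_i)\}\geqslant\sum_im_i\Phi'(z_i)(y_i-z_i).$$

On the other hand,

$$\sum_im_iz_i\Phi'(z_i)=-\int_1^\infty\omega(x)\,xN_z'(x)\,dx=\int_1^\infty x\,d\{(1-N_z(x))^\delta\}=\Lambda(z).$$

Therefore $\Lambda(y)\geqslant\sum_im_i\Phi'(z_i)y_i$. By homogeneity, this holds for all $y\in[0,\infty)^n$, with equality at nonnegative multiples of $z$. Given $y$ and $y'$ with $y+y'\neq0$, take $z=(y+y')/\lambda_1(y+y')$. Then $\Lambda(y+y')\leqslant\Lambda(y)+\Lambda(y')$.

**Necessity.** Let $\nu$ be subadditive for rare losses, and put $g(s)=\nu((0,s))$. Fix $\eta>0$ and $a>0$ with $\nu(\{a\})=0$. For large $L$, take

$$m=(a,\ L^r/2,\ L^r/2),\qquad y^\eta=(2,\ 1+\eta/L,\ 1-\eta/L).$$

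Symmetry and subadditivity give $\Lambda_\nu(y^0)\leqslant\Lambda_\nu(y^\eta)$. Monotonicity and homogeneity give $L|\lambda_s(y^\eta)-\lambda_s(y^0)|\leqslant2\eta$.

If $s<a$, then $\lambda_s(y^\eta)=\lambda_s(y^0)$ for all large $L$. If $s>a$, then $L(\lambda_s(y^\eta)-1)$ converges to the unique root of $a+A_\eta(x)=s$, because $N_{y^\eta}(1+x/L)\to a+A_\eta(x)$. Bounded convergence and Fubini's theorem yield

$$\int_{\mathbb R}\{g(a+A_\eta(x))-g(a+A_0(x))\}\,dx\geqslant0 .$$

Apply Lemma 1 to $g$, regarded as a function of $(a,b)$ that does not depend on $b$. Then $f=g_\varepsilon'$ is smooth on $[0,\infty)$ and vanishes on $[1,\infty)$. We claim that

$$f(s)=\int_s^1(a-s)^{\delta-1}\varpi(a)\,da,\qquad 0\leqslant s\leqslant 1, \tag{10}$$

for some function $\varpi\geqslant0$. If $r\leqslant1/2$, take $\varpi=-f'=-\mathcal Dg_\varepsilon$. If $r>1/2$, integration by parts gives

$$0\leqslant-\mathcal Dg_\varepsilon(a)=-\frac1\delta\int_a^1f'(t)(t-a)^{-\delta}\,dt .$$

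Multiply by $(a-s)^{\delta-1}$ and integrate over $a\in(s,1)$, as in Abel's inversion formula. The result is $\pi f(s)/(\delta\sin\pi\delta)$, which proves (10).

By (10), the measure $f(s)\,ds$ on $[0,1]$ is a mixture of the distributions of $aV$, with mixing measure $\delta^{-1}a^\delta\varpi(a)\,da$ on $[0,1]$. As $\varepsilon\downarrow0$, the measure $f(s)\,ds$ converges weakly to $\nu$, and the total mass $1-g_\varepsilon(0)$ of the mixing measure tends to 1. Along a subsequence, the mixing measures converge weakly to the distribution of some $U$ on $[0,1]$. Then $\nu$ is the distribution of $UV$, with $U$ independent of $V$. Finally, $U>0$ almost surely because $\nu(\{0\})=0$. ∎

## References

[1] Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion, *Journal of Banking and Finance*, **26**, 1505–1518.

[2] Acerbi, C. and Tasche, D. (2002). On the coherence of expected shortfall, *Journal of Banking and Finance*, **26**, 1487–1503.

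[3] Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent measures of risk, *Math. Finance*, **9**, 203–228.

[4] Barlow, M., Pitman, J. and Yor, M. (1989). Une extension multidimensionnelle de la loi de l'arc sinus, *Séminaire de Probabilités XXIII*, Lecture Notes in Math. **1372**, 294–314.

[5] Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures, *Insurance Math. Econom.*, **54**, 41–48.

[6] Breckling, J. and Chambers, R. (1988). M-quantiles, *Biometrika*, **75**, 761–772.

[7] Breiman, L. (1965). On some limit theorems similar to the arc-sin law, *Theory Probab. Appl.*, **10**, 323–331.

[8] Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression, *Statist. Probab. Lett.*, **29**, 107–115.

[9] Daouia, A., Gijbels, I. and Stupfler, G. (2019). Extremiles: A new perspective on asymmetric least squares, *J. Amer. Statist. Assoc.*, **114**, 1366–1381.

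[10] Daouia, A., Girard, S. and Stupfler, G. (2019). Extreme M-quantiles as risk measures: From $L^1$ to $L^p$ optimization, *Bernoulli*, **25**, 264–309.

[11] Daouia, A., Girard, S. and Stupfler, G. (2020). Tail expectile process and risk assessment, *Bernoulli*, **26**, 531–556.

[12] Drapeau, S. and Tadese, M. (2019). Dual representation of expectile based expected shortfall and its properties, arXiv:1911.03245.

[13] El Methni, J. and Stupfler, G. (2017). Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions, *Statist. Sinica*, **27**, 907–930.

[14] Gardes, L., Girard, S. and Stupfler, G. (2020). Beyond tail median and conditional tail expectation: Extreme risk estimation using tail $L^p$-optimization, *Scand. J. Stat.*, **47**, 922–949.

[15] Jones, M.C. (1994). Expectiles and M-quantiles are quantiles, *Statist. Probab. Lett.*, **20**, 149–153.

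[16] Kevei, P. and Mason, D.M. (2012). The asymptotic distribution of randomly weighted sums and self-normalized sums, arXiv:1206.4085.

[17] Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica*, **46**, 33–50.

[18] Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes, *Trans. Amer. Math. Soc.*, **88**, 380–387.

[19] Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing, *Econometrica*, **55**, 819–847.

[20] Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws, arXiv:1804.07896.

[21] Wang, S.S. (1996). Premium calculation by transforming the layer premium density, *ASTIN Bull.*, **26**, 71–92.

[22] Zolotarev, V.M. (1957). Mellin–Stieltjes transforms in probability theory, *Theory Probab. Appl.*, **2**, 433–460.
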